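# A MESH-INDEPENDENT $O(\varepsilon^{-1/2})$ REANALYSIS METHOD FOR CONTACT STIFFNESS OPTIMIZATION, WITH MATCHING BLACK-BOX LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equilibrium analyses are needed to maximize the stiffness of a structure in frictionless unilateral contact. The stiffness matrix is linear in the design, the initial gaps are nonnegative, and the design variables are bounded above and may vanish. Let $\theta$ be the volume fraction, and measure errors relative to the compliance of the uniform design. We give a deterministic algorithm which reaches the error $\varepsilon$ after $O((\theta\varepsilon)^{-1/2})$ analyses, involving only $O(\log\log(1/\varepsilon))$ different stiffness matrices. The constants are absolute; in particular, they do not depend on the mesh. If only $q$ matrices are allowed, the exponent $1/2$ of $1/\varepsilon$ becomes $1/(2-2^{1-q})$.

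For $\theta\le 1/2$, we prove that all these exponents are optimal among deterministic methods which access the structure only through analyses. The hard instances are abstract bar structures. As a corollary of the upper bound, a linear program with a primal–dual solution bounded by one can be solved to average error $\varepsilon$ with $O(\varepsilon^{-1/2})$ linear system solves, whatever its size.

**Key words.** structural optimization, unilateral contact, reanalysis, mesh independence, oracle complexity

## 1. Introduction.

The effort spent on a structural optimization problem is usually counted in analyses, that is, in solutions of the equilibrium problem. Since topological features appear only on fine meshes, one would like this count to be independent of the discretization. The main obstacle is that optimal structures contain voids, where the stiffness matrix degenerates and the compliance ceases to be differentiable.

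Patriksson and Petersson [16] treat voids and contact together, by applying a subgradient method to a saddle point formulation and averaging the resulting designs. They give convergence results but no rate. In their experiments, the total work grows roughly quadratically in the number $m$ of elements, and the number of iterations like $\varepsilon^{-3/2}$ in the accuracy. They weigh this against interior point methods such as [3], which take fewer and more expensive steps. This leaves open how much work the problem itself requires when the mesh is fine and a few correct digits are wanted.

The general bounds obtained since then are of two kinds. Smoothing [15], with one fixed stiffness matrix as the metric, gives $O(1/\varepsilon)$ analyses on every mesh. Methods which change the matrix have bounds that grow with the mesh. These are of order $m^{1/2}$, or the square root of the rank [12], for interior point methods, and of order $m^{1/3}$ at fixed accuracy for reweighted least squares [5, 7]. Sparsity can be used to make the steps cheaper [6], and multigrid implementations scale very well in experiments [4, 10]. When voids are allowed, however, we know of no earlier bound which is both independent of the mesh and better than $1/\varepsilon$.

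We show that $O((\theta\varepsilon)^{-1/2})$ analyses suffice for the problem of [16] with nonnegative gaps (Theorem 3.5). Almost all of them reuse an earlier stiffness matrix with a new load. For fixed $\theta$, the dependence on the number of matrices is as follows.

| Different stiffness matrices | $1$ | $2$ | $3$ | fixed $q$ | $O(\log\log(1/\varepsilon))$ |
|---|---|---|---|---|---|
| Order of the number of analyses | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/7}$ | $\varepsilon^{-1/(2-2^{1-q})}$ | $\varepsilon^{-1/2}$ |

For $\theta\le1/2$, every entry is optimal among deterministic black-box methods, and the last one cannot be improved by using more matrices (Theorem 4.1). These lower bounds concern general linear stiffness models, and are not asserted for finite element meshes in particular.

The closest earlier rate that we know of comes from network flows. Building on the reweighted barriers of Mądry [13], Kathuria, Liu and Sidford [9] reach an additive error of about $m^{1/3}$ for unit capacity flows in $m^{1/3+o(1)}$ steps. This corresponds to the exponent $1/2$, but each of their steps is a nonlinear $\ell_2$–$\ell_p$ flow problem. Our algorithm combines smoothing, the logarithmic barrier, and the accelerated methods of [2, 11]. Reusing a factorization over several design updates is established practice [1], and the exponents $1/(2-2^{1-q})$ also occur for batched bandits [17]. The lower bounds use a resisting oracle in the sense of [14].

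## 2. Problem Statements.

### 2.1. The Equilibrium Problem.

Let $K_1,\dots,K_m$ be symmetric positive semidefinite $n\times n$ matrices, and let $K(h)=\sum_i h_iK_i$ be the stiffness matrix of a design $h\ge0$. Under the load $f$, the potential energy and the admissible displacements are

$$\Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad \mathcal U=\{u\in\Re^n\mid Cu\le g\}.$$

We assume that the $r$ initial gaps satisfy $g\ge0$, so that $0\in\mathcal U$. The equilibrium value is $\varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h)\le0$. If it is attained at $u(h)$, then the optimality conditions give

$$\Pi(u,h)\ge\varphi(h)+\tfrac12(u-u(h))^TK(h)(u-u(h)),\qquad u\in\mathcal U. \tag{1}$$

An *analysis* is the minimization of $\frac12u^TK(h)u-\tilde f^Tu$ over $\mathcal U$, for a given positive definite $K(h)$ and a given load $\tilde f$. Without contact, this is one linear system. We assume exact arithmetic throughout.

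### 2.2. The Design Optimization Problem.

The permissible designs are

$$\mathcal H=\{h\in\Re^m\mid 1^Th=V,\ \underline h\le h\le\overline h\},$$

where $\underline h\ge0$ may be zero. As in [16], we assume that $K(h)$ is positive definite for some $h\in\mathcal H$. The problem is to maximize $\varphi$ over $\mathcal H$. This is the minimization of the extended compliance $-2\varphi(h)=f^Tu+g^T\lambda$, where $\lambda$ denotes the contact forces.

The function $\Pi$ has a saddle point $(u^*,h^*)$ on $\mathcal U\times\mathcal H$ [16, 18]. We fix one, and denote the saddle value by $\Pi^*$. With $\psi(u)=\max_{h\in\mathcal H}\Pi(u,h)$, we have $\varphi(h)\le\Pi^*\le\psi(u)$ on $\mathcal U\times\mathcal H$.

### 2.3. Scaling.

Let $w=\overline h-\underline h$, and define the *volume fraction* and the *average* of a vector $y$ by

$$\theta=\frac{V-1^T\underline h}{1^Tw},\qquad \langle y\rangle=\frac{w^Ty}{1^Tw}.$$

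We assume that $0<\theta<1$. Elements with $w_i=0$ carry no design variable. Products, quotients and functions of vectors are taken componentwise.

We write $h=\underline h+\theta wx$, and use $x$ in place of $h$ as the argument of $K$, $\Pi$, $\varphi$ and $u$. Then $\mathcal H$ becomes

$$\mathcal X=\{x\mid 0\le x\le1/\theta,\ \langle x\rangle=1\},$$

$h^*$ becomes $x^*$, and

$$\Pi(u,x)=\Pi(u,0)+\langle x\,e(u)\rangle,\qquad e_i(u)=\tfrac12(V-1^T\underline h)\,u^TK_iu .$$

For $x>0$, the matrix $K(x)$ is positive definite, and we write $\|v\|_x^2=v^TK(x)v$.

The *uniform design* is $x=\mathbf 1$, and errors are measured relative to $|\varphi(\mathbf 1)|$. If this number is zero, then $(0,\mathbf 1)$ is a saddle point. Otherwise we multiply $\Pi$ by a constant so that

$$\varphi(\mathbf 1)=-1,\qquad\text{and hence}\qquad -1\le\Pi^*\le0. \tag{2}$$

This normalization is used until the end of Section 3.

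If $K(\hat x)\succeq K(x)/t$ with $t\ge1$, then $\Pi(u,\hat x)\ge t\,\Pi(u/t,x)$. Since $u/t\in\mathcal U$ whenever $u\in\mathcal U$, it follows that

$$\varphi(\hat x)\ge t\,\varphi(x). \tag{3}$$

In particular, $|\Pi^*|\ge\theta|\varphi(\mathbf 1)|$. Our error measure therefore differs from the error relative to the optimal value by a factor of at most $1/\theta$.

Intermediate designs will be allowed to exceed the volume. For $0<x\le1/\theta$, define the excess volume and the penalized error by

$$\zeta(x)=\max\{0,\langle x\rangle-1\},\qquad J(x)=\Pi^*-\varphi(x)+2\zeta(x).$$

LEMMA 2.1. *Let $0<x\le1/\theta$. Then*

$$J(x)\ge\tfrac12\|u^*-u(x)\|_x^2 . \tag{4}$$

*If $J(x)\le1$, then every $\hat x\in\mathcal X$ with $\hat x\ge x/(1+\zeta(x))$ satisfies $\Pi^*-\varphi(\hat x)\le J(x)$.*

*Proof.* Write $\zeta=\zeta(x)$. The vector $x/(1+\zeta)$ lies below some member of $\mathcal X$, so $\langle x\,e(u^*)\rangle\le(1+\zeta)\langle x^*e(u^*)\rangle$. Applying (1) to $x^*$, with $u=0$, gives $\langle x^*e(u^*)\rangle\le-\Pi^*\le1$. Hence $\Pi(u^*,x)\le\Pi^*+\zeta$, and (4) follows from (1).

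If $J(x)\le1$, then $\varphi(x)\ge-2$. By (3), $\varphi(\hat x)\ge(1+\zeta)\varphi(x)\ge\varphi(x)-2\zeta$. ∎

## 3. An iterative algorithm for the saddle problem.

### 3.1. Motivation.

Suppose that $x$ is a design with error $\Delta$, and that we wish to halve this error. We retain a fixed fraction of $x$ in the next design. The displacement problem is then strongly convex in the norm $\|\cdot\|_x$, with a modulus of order one.

To make it smooth in the same norm, we penalize the new part $y$ of the design by a multiple of $\theta\Delta\langle y^2/x\rangle$. The condition number is then of order $1/(\theta\Delta)$, and an accelerated method needs the square root of this number of steps.

The difficulty is the size of the penalty at $y=x^*$. It is of order $\Delta\langle x^*/x\rangle$, which can be large even when $x$ is nearly optimal, since $x$ may be thin where $x^*$ has material. We therefore add a logarithmic barrier. Its optimality condition bounds exactly the average $\langle x^*/y\rangle$ that the next phase needs.

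### 3.2. The algorithm.

We call $x$ *$\Delta$-central*, where $0<\Delta\le1$, if

$$J(x)\le\Delta,\qquad \langle x^*/x\rangle\le8,\qquad \Delta/32\le x\le1/\theta. \tag{5}$$

The uniform design is $1$-central. One phase of the algorithm turns a $\Delta$-central design $x$ into a $\Delta_+$-central one, for any given $\Delta_+\in(0,\Delta]$. Put

$$\mu=\Delta_+/4,\qquad \tau=\mu/\Delta\le1/4,\qquad L=32/(\theta\mu),$$

and define

$$\Omega(u)=\max_{0<y\le1/\theta}\Big\{\Pi(u,y)+\mu\langle\log y\rangle-\frac{\theta\mu}{4}\langle y^2/x\rangle-2\zeta(y)\Big\}. \tag{6}$$

Let $y(u)$ be the unique maximizer, and let

$$\Psi(u)=\tau\,\Pi(u,x)+(1-\tau)\,\Omega(u),\qquad x_+(u)=\tau x+(1-\tau)\,y(u).$$

The function $\Psi$ is strongly convex. We minimize it approximately by the following known method.

LEMMA 3.1. [11] *Let $\Psi$ be convex on $\Re^n$, with an $L$-Lipschitz gradient with respect to a Euclidean norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Let $u^\dagger$ minimize $\Psi$ over a closed convex set $\mathcal U$. Starting at $u_0$, perform $T$ steps of FISTA [2], then $T$ steps of FISTA-G, and then one projected gradient step. The result is a point $u\in\mathcal U$ for which some $\xi\in\nabla\Psi(u)+N_{\mathcal U}(u)$ satisfies*

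$$\|\xi\|_*\le C_0L\|u_0-u^\dagger\|/T^2 .$$

*Here, $N_{\mathcal U}$ is the normal cone and $C_0$ is an absolute constant.*

Each step of this method is a projected gradient step of length $1/L$, taken from a linear combination $v$ of earlier iterates. In the norm $\|\cdot\|_x$, such a step is one analysis of the design $x$ under the load

$$\tilde f=K(x)v-\nabla\Psi(v)/L . \tag{7}$$

**Reanalysis algorithm**

**Step 0** (Initialization): Choose $1=\Delta_0\ge\Delta_1\ge\dots\ge\Delta_q>0$. Let $x^0=\mathbf 1$, analyse it, and scale as in (2).

**Step 1** (Phases): For $k=1,\dots,q$, with $x=x^{k-1}$, $\Delta=\Delta_{k-1}$ and $\Delta_+=\Delta_k$:

1. Apply the method of Lemma 3.1 to $\Psi$, in the norm $\|\cdot\|_x$, with $u_0=u(x)$ and $T=\lceil(3C_0L/\tau)^{1/2}\rceil$. Call the result $u^k$.
2. Let $x^k=x_+(u^k)$.

**Step 2** (Output): Return any $\hat x\in\mathcal X$ with $\hat x\ge x^q/(1+\zeta(x^q))$, together with the average $\hat u$ of $u^1,\dots,u^q$ with weights proportional to $6^k/\Delta_k$.

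### 3.3. Generating gradients.

Since $-2\zeta(y)=\min_{0\le\nu\le2}\nu(1-\langle y\rangle)$, the minimax theorem separates (6) over the elements:

$$\Omega(u)=\min_{0\le\nu\le2}\Omega_\nu(u),\qquad \Omega_\nu(u)=\Pi(u,0)+\nu+\langle\omega(e(u)-\nu)\rangle,$$

where

$$\omega_i(t)=\max_{0<y\le1/\theta}\Big\{ty+\mu\log y-\frac{\theta\mu y^2}{4x_i}\Big\}.$$

The maximizer $y_i=\omega_i'(e_i(u)-\nu)$ is the smaller of $1/\theta$ and the positive root of

$$e_i(u)-\nu=\frac{\theta\mu\,y_i}{2x_i}-\frac{\mu}{y_i}. \tag{8}$$

Thus $y(u)$ is given by a closed formula once the volume multiplier $\nu$ is known. The multiplier is found by a monotone scalar search, as in optimality criteria methods.

LEMMA 3.2. *Let $x$ be $\Delta$-central. Then $x_+(u)\ge\Delta_+/32$ for all $u$. Further, $\nabla\Psi(u)=K(x_+(u))u-f$, and this gradient is $L$-Lipschitz with respect to $\|\cdot\|_x$.*

*Proof.* Fix $\nu\in[0,2]$. If $y_i<1/\theta$, then (8) and $x_i\ge\Delta/32$ give

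$$e_i(u)\le2+\frac{\mu}{2x_i}\le6,\qquad \frac1{y_i}\le\frac2\mu+\frac1{2x_i}\le\frac{24}{\Delta_+}.$$

The bound $1/y_i\le24/\Delta_+$ is trivial if $y_i=1/\theta$. Since $x_+\ge\frac34y$, the first assertion follows.

By (8), $\omega_i''\le2x_i/(\theta\mu)$ where $y_i<1/\theta$, and $\omega_i'$ is constant elsewhere. Also,

$$y_i\le\frac1\theta\le\frac{8x_i}{\theta\mu},\qquad (\nabla e_i(u)^Tv)^2\le4e_i(u)e_i(v).$$

Along a line with direction $v$, the function $\omega_i(e_i(\cdot)-\nu)$ has a locally Lipschitz derivative. Its second derivative is almost everywhere at most

$$2y_ie_i(v)+\frac{2x_i}{\theta\mu}\cdot24\,e_i(v)\le L\cdot2x_ie_i(v).$$

Since $L\ge1$, averaging shows that the second derivative of $\Omega_\nu$ is at most $L\|v\|_x^2$. Taking the value of $\nu$ which is optimal at $u$, we obtain

$$\Omega(u+v)\le\Omega_\nu(u+v)\le\Omega(u)+\big(K(y(u))u-f\big)^Tv+\tfrac L2\|v\|_x^2 .$$

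A convex function with such an upper bound at every point is differentiable, with the indicated gradient, and this gradient is $L$-Lipschitz. The function $\Pi(\cdot,x)$ has a $1$-Lipschitz gradient, which completes the proof. ∎

### 3.4. Convergence of one phase.

LEMMA 3.3. (Preservation of centrality) *Let $x$ be $\Delta$-central, let $u\in\mathcal U$, and put $x_+=x_+(u)$. Suppose that*

$$\Pi(u,x_+)\le\varphi(x_+)+\mu . \tag{9}$$

*Then $x_+$ is $\Delta_+$-central. Moreover, for every $z\in\mathcal X$,*

$$\Pi(u,z)-\Pi^*\le\mu\Big(4+\tfrac18\langle z/x\rangle-\tfrac34\langle z/x_+\rangle\Big). \tag{10}$$

*Proof.* Let $y=y(u)$, and put $Y=\Pi(u,y)-2\zeta(y)$. For $z\in\mathcal X$ we have $\zeta(z)=0$, so the optimality condition for (6) gives

$$\Big\langle\Big(e(u)+\frac\mu y-\frac{\theta\mu y}{2x}\Big)(z-y)\Big\rangle\le-2\zeta(y).$$

Since $\theta\,y(z-y)\le\theta z^2/4\le z/4$, it follows that

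$$\Pi(u,z)+\mu\langle z/y\rangle\le Y+\mu+\frac\mu8\langle z/x\rangle . \tag{11}$$

Next, $\Pi(u,x)-2\zeta(x)\ge\Pi^*-J(x)\ge\Pi^*-\Delta$. By (9), the convexity of $\zeta$, and $\tau\Delta=\mu$,

$$\Pi^*-J(x_+)+\mu\ \ge\ \Pi(u,x_+)-2\zeta(x_+)\ \ge\ \tau\Pi^*-\mu+(1-\tau)Y,$$

that is,

$$J(x_+)+(1-\tau)(Y-\Pi^*)\le2\mu . \tag{12}$$

Take $z=x^*$ in (11). Since $\Pi(u,x^*)\ge\Pi^*$ and $\langle x^*/x\rangle\le8$, we get $Y-\Pi^*\ge\mu\langle x^*/y\rangle-2\mu$. Inserting this in (12) gives

$$J(x_+)+(1-\tau)\,\mu\langle x^*/y\rangle\le4\mu=\Delta_+ .$$

Both terms on the left are nonnegative, the first by (4). Hence $J(x_+)\le\Delta_+$, and

$$\langle x^*/x_+\rangle\le\frac{\langle x^*/y\rangle}{1-\tau}\le\frac{4}{(3/4)^2}<8 .$$

Together with Lemma 3.2, this proves (5) for $x_+$.

Finally, (12) gives $Y\le\Pi^*+3\mu$. Then (10) follows from (11) and $x_+\ge\frac34y$. ∎

LEMMA 3.4. *If $x$ is $\Delta$-central, then the point computed in Step 1 satisfies (9). The phase uses $O(\theta^{-1/2}\Delta^{1/2}/\Delta_+)$ analyses, all with the matrix $K(x)$.*

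*Proof.* Let $u^\dagger$ minimize $\Psi$ over $\mathcal U$, and let $x^\dagger=x_+(u^\dagger)$. By the formula for $\nabla\Psi$, the point $u^\dagger$ is the equilibrium of $x^\dagger$. It therefore satisfies (9), and Lemma 3.3 gives $J(x^\dagger)\le4\mu$.

Since $K(x^\dagger)\succeq\tau K(x)$, (4) yields $\|u^*-u^\dagger\|_x^2\le8\Delta$. Also $\|u^*-u(x)\|_x^2\le2\Delta$, so

$$\|u(x)-u^\dagger\|_x\le3\sqrt{2\Delta}.$$

By Lemma 3.1 and the choice of $T$, the computed point $u$ has a residual $\xi$ with $\|\xi\|_*\le\tau\sqrt{2\Delta}$.

Now keep $x_+=x_+(u)$ fixed. The vector $\xi$ is a subgradient at $u$ of the restriction of $\Pi(\cdot,x_+)$ to $\mathcal U$, and this function is $\tau$-strongly convex in $\|\cdot\|_x$. Hence

$$\Pi(u,x_+)-\varphi(x_+)\le\frac{\|\xi\|_*^2}{2\tau}\le\tau\Delta=\mu .$$

The count follows from (7) and $L/\tau=512\,\Delta/(\theta\Delta_+^2)$. ∎

### 3.5. Complexity of the overall scheme.

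THEOREM 3.5. (Mesh-independent complexity) *Let the assumptions of Section 2 hold, and let $0<\varepsilon\le1/4$. The numbers $\Delta_k$ can be chosen so that the algorithm returns $(\hat u,\hat x)\in\mathcal U\times\mathcal X$ with*

$$\psi(\hat u)-\varphi(\hat x)\le\varepsilon\,|\varphi(\mathbf 1)|,$$

*at either of the following costs:*

(i) *$O((\theta\varepsilon)^{-1/2})$ analyses, with $O(\log\log(1/\varepsilon))$ different stiffness matrices;*

(ii) *for any given $q\ge1$, $O(q\,\theta^{-1/2}\varepsilon^{-1/(2-2^{1-q})})$ analyses, with at most $q$ different stiffness matrices.*

*All implied constants are absolute.*

*Proof.* By Lemmas 3.3 and 3.4, each $x^k$ is $\Delta_k$-central. Lemma 2.1 then gives $\Pi^*-\varphi(\hat x)\le\Delta_q$.

Fix $z\in\mathcal X$, and let $a_k=\frac34\langle z/x^k\rangle$ and $\mu_k=\Delta_k/4$. By (10),

$$\Pi(u^k,z)-\Pi^*\le\mu_k\,(4+a_{k-1}/6-a_k).$$

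Multiply by $6^k/\mu_k$ and sum over $k$. The terms $a_k$ telescope and $a_0=3/4$, so the sum of the right-hand sides is at most $5\cdot6^q$. The multipliers sum to at least $6^q/\mu_q$. By convexity, $\Pi(\hat u,z)\le\Pi^*+5\mu_q$. Since $z$ was arbitrary,

$$\psi(\hat u)-\varphi(\hat x)\le\tfrac94\Delta_q .$$

It thus suffices to reach $\Delta_q=\delta:=\varepsilon/3$. The number of analyses is

$$O\Big(\theta^{-1/2}\sum_{k=1}^q\Delta_{k-1}^{1/2}/\Delta_k\Big).$$

(i) Let $t_i=(3/2)^i$, and let $q$ be the least index with $\delta\,2^{t_q-1}\ge1$. Then $q=O(\log\log(1/\varepsilon))$. Put $\Delta_{q-i}=\min\{1,\delta\,2^{t_i-1}\}$. The term with $k=q-i$ is at most $\delta^{-1/2}2^{1/2-t_i/4}$, and these numbers sum to $O(\delta^{-1/2})$.

(ii) Let $\rho=\delta^{1/(2-2^{1-q})}$ and $\Delta_k=\rho^{\,2-2^{1-k}}$. Every term then equals $1/\rho$. ∎

REMARK 3.6. Both bounds on the saddle value can be evaluated. The upper bound $\psi(\hat u)$ is a continuous knapsack problem [16], and $\varphi(\hat x)$ requires one further analysis, which is well posed since $\hat x>0$. The roles of the two sequences are the reverse of those in [16]: here the last design is used, and the displacements are averaged.

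## 4. Lower bounds.

### 4.1. Assumptions.

The lower bounds hold already for bar structures without contact. Let $\underline h=0$, $\overline h=\mathbf 1$ and $V=\theta m$, so that $\langle\cdot\rangle$ is the arithmetic mean.

An instance consists of a subspace $\mathcal S\subset\Re^m$ of self-stresses, and a vector $\sigma^0$ of bar forces which carries the load. Let the columns of $B$ be a basis of $\mathcal S^\perp$ with $B^TB=mI$, and let $b_i^T$ be the $i$th row of $B$. We put $K_i=b_ib_i^T/(\theta m)$ and $f=B^T\sigma^0/m$. In terms of the strains $\eta=Bu$,

$$-\varphi(x)=\sup_{\eta\in\mathcal S^\perp}\big\langle\eta\sigma^0-\tfrac12x\eta^2\big\rangle=\min_{\sigma\in\sigma^0+\mathcal S}\tfrac12\langle\sigma^2/x\rangle, \tag{13}$$

with the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$.

A *black-box method* is given $m$, $\theta$ and $\varepsilon$, and obtains all other information through analyses. In each one, it chooses a design $x>0$, a load factor $\kappa\in\Re$ and a prestress $p\in\Re^m$. It receives the strains under the load $\kappa f+B^Tp/m$. These strains are $(\sigma+p)/x$, where $\sigma$ is determined by

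$$\sigma\in\kappa\sigma^0+\mathcal S,\qquad \langle z(\sigma+p)/x\rangle=0\quad\text{for all }z\in\mathcal S. \tag{14}$$

We call $1/x$ the *weight* and $p/x$ the *probe* of the analysis. Computation between analyses is unrestricted.

By (7), the algorithm of Section 3 is such a method, and so are the optimality criteria methods. The subgradient method of [16], started at $u=0$, is one which uses a single matrix, since $K(\mathbf 1)=I$ here.

THEOREM 4.1. (Black-box lower bounds) *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\theta\le1/2$ and $\varepsilon\le\varepsilon_0$. Consider a deterministic black-box method which, on every instance of every size, returns $x\in\mathcal X$ with $\Pi^*-\varphi(x)\le\varepsilon|\varphi(\mathbf 1)|$.*

(i) *On some instance, the method performs at least $c\,(\theta\varepsilon)^{-1/2}$ analyses.*

(ii) *Suppose that it never analyses more than $q\ge1$ different designs, where $2^q\le\log_2(1/\varepsilon)$. Then, on some instance, it performs at least $(c/q)\,\varepsilon^{-1/(2-2^{1-q})}$ analyses.*

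In the hard instance, a small part of the load can be rerouted at a profit through a long chain of self-stresses. Each analysis uncovers only one more member of the chain, and the bars at its end remain unknown. In part (ii), several chains are nested, and a new matrix completes only one of them.

### 4.2. The construction.

**Parameters.** The instance has $q$ levels. In part (i) we use one level and set $q=1$ in the formulas below, without restricting the designs analysed. Let

$$\alpha=\frac1{4(2q+1)},\qquad \gamma_l=\frac{\alpha\beta_l}{4T},\quad l=1,\dots,q,$$

where $T$, $\beta_l$ and a further number $a$ are chosen as follows.

In part (i),

$$T=\Big\lfloor\frac{(\theta\varepsilon)^{-1/2}}{192}\Big\rfloor,\qquad a=\frac1{4\theta},\qquad\beta_1=\frac a{64T},\qquad\text{so that}\quad\gamma_1=\frac1{12288\,\theta T^2}.$$

In part (ii), with $\gamma_0=1$,

$$T=\Big\lfloor\frac{\alpha}{32}(3\varepsilon)^{-1/(2-2^{1-q})}\Big\rfloor,\qquad a=\frac14,\qquad\beta_l=\frac{\sqrt{\gamma_{l-1}}}8,\qquad\text{so that}\quad\gamma_l=\Big(\frac\alpha{32T}\Big)^{2-2^{1-l}}.$$

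If $\varepsilon_0$ is small enough, then in both cases

$$T\ge1,\qquad\beta_l\le a/2,\qquad\gamma_l\le\alpha/4,\qquad\gamma_q\ge3\varepsilon . \tag{15}$$

In part (ii) we also have $\alpha/(32T)\le\varepsilon^{1/4}$ and $\varepsilon\le2^{-2^q}$, whence

$$\gamma_l/\gamma_{l-1}=\big(\alpha/(32T)\big)^{2^{1-l}}\le2^{-1/2}<3/4. \tag{16}$$

**Groups of bars.** Three quarters of the bars form a group $I_0$. The others form the groups $I_1,\dots,I_{q+1}$ and $G_1,\dots,G_q$, each containing $\alpha m$ bars. Each $G_l$ is divided into $T$ equal *stages*, and each stage into equal *blocks*. Both the size of a block and the number of blocks in a stage are taken sufficiently large, depending only on $\theta$, $\varepsilon$ and $q$, and we let $\alpha m$ be divisible by four.

We repeatedly use the following property of extreme points.

(E) *If a box contains the origin, then any $N$ homogeneous linear equations have a solution in the box with all but at most $N$ coordinates at their bounds.*

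The instance is built while the method runs, by three operations. Each refers to the weights and probes submitted so far, of which there will be at most $T$.

**Splitting a stage of $G_l$.** On each block, use (E) to choose a vector $\chi$, with entries in $[-\beta_l^2,a^2]$, which is orthogonal to $\mathbf 1$ and to all weights so far. Bars with $\chi_i>0$ are called *links*.

Since the entries sum to zero, at most a fraction $\beta_l^2/a^2\le1/4$ of them equal $a^2$. As the blocks are large, the links make up at most a fraction $2\beta_l^2/a^2$ of a block, and at least half of the entries equal $-\beta_l^2$. Consequently, a vector $v$ which is supported on the links of $G_l$ and has $|v|\le2a$ satisfies

$$\langle|v|\rangle\le\frac{4\alpha\beta_l^2}{a}\le\begin{cases}\gamma_1/4&\text{in part (i)},\\ \gamma_{l-1}/4&\text{in part (ii)}.\end{cases} \tag{17}$$

**Opening level $l$.** By (E) and a scaling, choose $\rho_l$ supported on $I_l$ and orthogonal to all probes so far, with $|\rho_l|\le1$ and $\langle|\rho_l|\rangle=\gamma_l$.

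In part (i), put $\pi_l=0$. In part (ii), split all stages of $G_l$, and let $\pi_l$ equal $2as'$ on the links and zero elsewhere. Here, $s'\in[-1,1]$ is constant on each block, and is chosen by (E) so that $\pi_l$ is orthogonal to all probes so far. The blocks with $|s'|<1$, of which there are at most $T$, are called *exceptional*.

In both cases, put $d_l=\rho_l+\pi_l$ and $M_l=\langle|\pi_l|\rangle$.

**Signing stage $j$ of $G_l$.** The stage must have been split. Define two vectors supported on it by

$$P_{l,j}=s\sqrt{|\chi|},\qquad Q_{l,j}=\operatorname{sign}(\chi)\,P_{l,j},$$

where $s\in[-1,1]$ is constant on each block and vanishes on exceptional blocks. Thus $Q_{l,j}=P_{l,j}$ on the links, and $Q_{l,j}=-P_{l,j}$ elsewhere. Use (E) to choose $s$ so that both vectors are orthogonal to

- all probes so far;
- the vector $\operatorname{sign}(\pi_l)$;
- the vectors $\pi_l/x$, for all weights $1/x$ used in splitting the stage.

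For those weights, we also have

$$\langle P_{l,j}Q_{l,j}/x\rangle=0, \tag{18}$$

because this holds on each block separately. As there are many blocks, $|s|=1$ on at least half of them. Let $b_{l,j}$ be the contribution to $\langle|P_{l,j}|\rangle$ from the bars which are not links. Then

$$b_{l,j}\ge\frac\alpha T\cdot\frac{\beta_l}4=\gamma_l. \tag{19}$$

**The instance.** A last vector $d_{q+1}$, supported on $I_{q+1}$, is chosen at the end. With $Q_{l,0}=-\rho_l$ and $P_{l,T+1}=d_{l+1}$, we put

$$\sigma^0=\mathbf 1_{I_0}+d_1,\qquad z_{l,j}=Q_{l,j-1}+P_{l,j},\quad 1\le l\le q,\quad 1\le j\le T+1,$$

and let $\mathcal S$ be the span of the vectors $z_{l,j}$.

**The order of the operations.** Suppose that the method has just submitted its $t$th analysis, where $t\le T$.

- In part (i), open level $1$ if $t=1$. Then split and sign stage $t$.
- In part (ii), let $l$ be the number of different designs submitted so far. If level $l$ is not yet open, sign the remaining stages of level $l-1$ (if $l>1$), and open level $l$. Then sign those of its stages $1,\dots,t$ which are still unsigned.

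Call $z_{l',j}$ *revealed* if $l'$ is below the current level $l$, or if $l'=l$ and $j\le t$. The revealed vectors and $\sigma^0$ have now been defined. We answer the analysis according to (14), with $\mathcal S$ replaced by the span of the revealed vectors.

When the method returns a design $\hat x$, carry out all the remaining operations. Then use (E) and a scaling to choose $d_{q+1}$, orthogonal to all probes, with

$$|d_{q+1}|\le1,\qquad\langle|d_{q+1}|\rangle=\gamma_q/2,$$

and supported on the quarter of $I_{q+1}$ where $\hat x$ is smallest. This is possible since $\gamma_q/2\le\alpha/8$. If the method instead asks for analysis number $T+1$, complete the instance in the same way with an arbitrary $\hat x$.

### 4.3. Propositions.

LEMMA 4.2. *All the answers given are correct for the completed instance.*

*Proof.* Consider analysis $t$, with design $x$, prestress $p$ and current level $l$. An unrevealed generator $z$ is a sum of pieces which were chosen at time $t$ or later. Hence $\langle zp/x\rangle=0$.

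The supports of these pieces meet those of $\sigma^0$ and the revealed generators in only two ways. First, $Q_{l,t}$ overlaps $P_{l,t}$. Second, the vectors $P_{l,j}$ and $Q_{l,j}$ with $t\le j\le T$ overlap $\pi_l$. The weight $1/x$ was used in splitting all these stages, so (18) and the conditions imposed in signing apply.

It follows that $\langle z\sigma/x\rangle=0$ for every $\sigma$ in the span of $\sigma^0$ and the revealed generators. The answer therefore satisfies (14) for the whole of $\mathcal S$. ∎

LEMMA 4.3. *If the method returns $\hat x\in\mathcal X$ after at most $T$ analyses, then $\Pi^*-\varphi(\hat x)\ge\frac38\gamma_q|\varphi(\mathbf 1)|$.*

*Proof.* We first exhibit a good design. Adding all the generators to $\sigma^0$ gives

$$\sigma^*=\mathbf 1_{I_0}+\sum_{l=1}^q\Big(\pi_l+\sum_{j=1}^T(P_{l,j}+Q_{l,j})\Big)+d_{q+1}.$$

Each $P_{l,j}+Q_{l,j}$ is supported on links and bounded by $2a$. In part (i), these vectors together contribute at most $\gamma_1/4$ to $\langle|\sigma^*|\rangle$, by (17). In part (ii), they are bounded in modulus by $|\pi_l|$ and orthogonal to $\operatorname{sign}(\pi_l)$, so $G_l$ contributes exactly $M_l$. In both cases, $v:=\langle|\sigma^*|\rangle$ satisfies

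$$\tfrac34\le v\le\tfrac34+\sum_lM_l+\tfrac34\gamma_q . \tag{20}$$

Since $|\sigma^*|\le1/(2\theta)$, the design $|\sigma^*|/v$ belongs to $\mathcal X$. By (13), $-\Pi^*\le v^2/2$.

We next construct a compatible strain $\eta$ which shows that $\hat x$ is worse. Let

$$t_l=\gamma_q+\sum_{l'=l}^qM_{l'},\qquad l=1,\dots,q+1 .$$

Then $t_{l+1}\le\gamma_l$ for $1\le l\le q$. This is an equality for $l=q$, and it follows for smaller $l$ by downward induction from (16) and (17). Define $\eta$ to be

- $1$ on $I_0$, and $2\operatorname{sign}(d_{q+1})$ on $I_{q+1}$;
- $(t_{l+1}/\gamma_l)\operatorname{sign}(\rho_l)$ on $I_l$, for $1\le l\le q$;
- $\operatorname{sign}(\pi_l)$ on the links of $G_l$;
- $(t_{l+1}/b_{l,j})\operatorname{sign}(P_{l,j})$ on the other bars of stage $j$ of $G_l$.

Then $\langle\eta d_l\rangle=t_l$ for all $l$, and

$$\langle\eta P_{l,j}\rangle=t_{l+1}=-\langle\eta Q_{l,j-1}\rangle,\qquad 1\le j\le T+1 .$$

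Hence $\eta\in\mathcal S^\perp$. By (20), $\langle\eta\sigma^0\rangle=\frac34+t_1\ge v+\gamma_q/4$.

By (19), $|\eta|\le1$ outside $I_{q+1}$. Within $I_{q+1}$, we have $\eta^2\le4$, and $\eta$ vanishes outside the quarter where $\hat x$ is smallest. Therefore $\langle\hat x\eta^2\rangle\le\langle\hat x\rangle=1$. Using the best multiple of $\eta$ in (13), we obtain $-\varphi(\hat x)\ge\frac12(v+\gamma_q/4)^2$, and so

$$\Pi^*-\varphi(\hat x)\ge v\gamma_q/4\ge3\gamma_q/16 .$$

Finally, $|\sigma^0|\le1$, so (13) gives $|\varphi(\mathbf 1)|\le1/2$. ∎

*Proof of Theorem 4.1.* The bars of $I_0$ carry unit forces in every equilibrium, so $\varphi(\mathbf 1)\ne0$. By (15), $\frac38\gamma_q>\varepsilon$. Lemmas 4.2 and 4.3 thus show that the method performs at least $T+1$ analyses on the instance constructed. The two choices of $T$ give the two bounds. ∎

REMARK 4.4. The number of matrices in Theorem 3.5(i) is also of the right order, for fixed $\theta\le1/2$. If $q\le\frac12\log_2\log_2(1/\varepsilon)$, then the bound in Theorem 4.1(ii) exceeds $\varepsilon^{-1/2}$ by a factor of at least $(c/q)\,2^{\frac12\sqrt{\log_2(1/\varepsilon)}}$, which tends to infinity as $\varepsilon\to0$.

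## 5. Consequences.

### 5.1. Linear programs.

A linear program can be posed as a design problem for an abstract bar structure, which gives a bound that is independent of its dimensions and conditioning. Consider

$$\min\{c^Tz\mid Az=b,\ z\ge0\},\qquad z\in\Re^N,$$

where $A$ has full row rank. We write $z_-=\max\{0,-z\}$.

COROLLARY 5.1. *Suppose that there are an optimal solution $z^*$ and an optimal dual slack vector $s^*$ with $\|z^*\|_\infty\le1$ and $\|s^*\|_\infty\le1$. For $0<\varepsilon\le1/4$, one can compute $z$ with*

$$Az=b,\qquad\|z_-\|_1\le\varepsilon N,\qquad|c^Tz-c^Tz^*|\le\varepsilon N,$$

*by solving $O(\varepsilon^{-1/2})$ linear systems with matrices $ADA^T$. The positive diagonal matrix $D$ takes $O(\log\log(1/\varepsilon))$ different values.*

*Proof.* Let $\bar c$ be the orthogonal projection of $c$ onto the null space of $A$. It is also the projection of $s^*$, so $|\bar c^Tz^*|\le N$. Whenever $Az=b$,

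$$c^T(z-z^*)=\bar c^T(z-z^*)=(s^*)^Tz\ge-\|z_-\|_1 . \tag{21}$$

Form $\sigma(z)\in\Re^{3N}$ from the entries of $z$, from $N$ copies of $2+(\bar c-\mathbf 1)^Tz/N$, and from $N$ copies of $1$. As $z$ ranges over the solutions of $Az=b$, these vectors form an affine space $\sigma^0+\mathcal S$.

We have $0\le\sigma(z^*)\le3$, and $v:=\langle\sigma(z^*)\rangle\ge2/3$. Moreover,

$$3N\big(\langle|\sigma(z)|\rangle-v\big)\ge\bar c^T(z-z^*)+2\|z_-\|_1 . \tag{22}$$

Take $\theta=1/5$ in the model of Section 4.1. The design $\sigma(z^*)/v$ is permissible, so (13) gives $-\Pi^*\le v^2/2$. It also gives $|\varphi(\mathbf 1)|\le9/2$.

Apply Theorem 3.5(i) with the accuracy $\varepsilon'=\varepsilon/21$, and let $\sigma(z)$ be the bar forces in the design $\hat x$. By the Cauchy–Schwarz inequality,

$$\langle|\sigma(z)|\rangle^2\le\langle\sigma(z)^2/\hat x\rangle=-2\varphi(\hat x)\le v^2+9\varepsilon' .$$

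Hence $\langle|\sigma(z)|\rangle-v\le7\varepsilon'$, and the left-hand side of (22) is at most $\varepsilon N$. Both error bounds now follow from (21).

By (14), each analysis is a least squares problem in $z$ subject to $Az=\kappa b$. Its Hessian is a positive diagonal matrix plus a matrix of rank one. By the Sherman–Morrison formula, it requires a bounded number of solves with one matrix $ADA^T$. ∎

### 5.2. Computational cost.

Each phase factors one stiffness matrix. With contact, one may then form $CK(x)^{-1}C^T$ by $r$ back-substitutions. Every analysis in the phase reduces to two back-substitutions and a quadratic program in the $r$ nonnegative contact forces.

On a regular planar mesh, nested dissection [8] performs a factorization in $O(m^{3/2})$ operations and a back-substitution in $O(m\log m)$ operations. For a fixed volume fraction, the factorizations and back-substitutions in Theorem 3.5(i) therefore cost

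$$O\big((m^{3/2}+rm\log m)\log\log(1/\varepsilon)+\varepsilon^{-1/2}m\log m\big)$$

operations. To this must be added $O(\varepsilon^{-1/2})$ scalar searches for $\nu$, and as many quadratic programs in $r$ variables. For $r=O(m^{1/2})$ and any $\varepsilon\ge1/m$, the displayed cost is within logarithmic factors of that of a single factorization. The quadratic programs may dominate when the contact boundary is long.

We have not tested the algorithm numerically, and its constants were chosen to keep the proofs short. We have not determined whether randomization, or the geometry of a finite element mesh, allows fewer analyses than Theorem 4.1 requires.
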